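\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Square-Root Valuations in Tullock Contests:\\
Certifying Optimality with One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Tullock contest with linear costs, a coordinator can compete against independent opponents by assigning valuations to its subordinates, subject to budget balance at equilibrium. The main theorem of D\'iaz-Garc\'ia, Paarporn and Marden asserts that these valuations should be proportional to the square roots of the subordinates' costs. We give an elementary proof for any number of players: the intermediate value theorem supplies a balanced square-root design, and one inequality shows that no balanced design does better. Unless the coordinator can exclude all its opponents, the same inequality shows that the optimum is unique up to the valuations of subordinates who do not bid. The three-player solution then follows by substitution, including a parameter range in which the earlier formula needs correction.
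\end{abstract}

\section{Introduction}

Organizations often compete through agents who choose, and pay for, their own effort. The Tullock contest~\cite{tullock}, in which the chance of winning is proportional to the bid, is a basic model of such competition. D\'iaz-Garc\'ia, Paarporn and Marden~\cite{dpm} add a coordinator who profits when one of its subordinates wins, and who spends this profit on the valuations that motivate them. Their main result~\cite[Thm.~2]{dpm} is a square-root rule: subordinate $i$, with per-unit cost $c_i$, should be assigned the valuation $\beta\sqrt{c_i}$ for a common factor $\beta$. They also give formulas for two subordinates facing one opponent~\cite[Thm.~1]{dpm}.

The argument in~\cite{dpm}, the only one we know, obtains the rule from the Lagrange conditions of a nonconvex, nonsmooth program. That calculation is brief, but it leaves several steps open. One must show that a maximizer exists, that multipliers exist and are nondegenerate, and that a subordinate who does not bid still abstains after being assigned $\beta\sqrt{c_i}$. The three-player formulas use a separate comparison of four participation patterns. This leads to our question: can the rule be verified directly, without analyzing an unknown maximizer or determining who participates?

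Our answer draws on three lines of work. The equilibrium of the asymmetric contest is classical~\cite{hillman,stein}, and we write it in the share form of Cornes and Hartley~\cite{cornes}. In the design of biased contests, Franke et al.~\cite{franke} optimize subject to equilibrium constraints, while Fu and Wu~\cite{fuwu} treat the winning probabilities as the design variables. We borrow the latter viewpoint. In resource allocation, certifying a solution by a price at which it maximizes each term separately is Everett's sufficiency argument~\cite{everett}, and the resulting square-root allocation is familiar from routing over parallel queues~\cite{bg}. What needs attention here is that both the budget and the total bid change with the design.

Our contribution is to observe that neither change can help a competing design. To win more often, it must raise the total bid, which makes every subordinate's winning probability more expensive. It also earns more, but at a suitable square-root design the marginal expense is already at least the marginal revenue. These two facts form the single inequality~\eqref{eq:key}, which treats bidders and non-bidders alike. None of the open steps above is then needed, and both theorems follow from the same comparison. We prove that an optimal square-root design always exists, and we identify all optimal designs when the opponents cannot all be excluded. Read literally, the statements in~\cite{dpm} have exceptions, which we exhibit in Remarks~\ref{rmk:three} and~\ref{rmk:sharp}.

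\section{The Multi-player Contest}

Let $\N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a valuation $v_i>0$ and a per-unit cost $c_i>0$, chooses a bid $x_i\ge0$, and receives
\begin{equation}\label{eq:ui}
U_i(x)=v_i\frac{x_i}{\sum_{j\in\N}x_j}-c_ix_i,
\end{equation}
where the fraction is $0$ if nobody bids. A Nash equilibrium is a bid profile in which each $x_i$ maximizes $U_i$ given the other bids.

\subsection{Nash Equilibrium in Terms of Shares}

Write $\alpha=\sum_{j\in\N}x_j$ for the \emph{total bid}, $p_i=x_i/\alpha$ for the \emph{share} of player $i$, and $[a]^+=\max\{a,0\}$. The following lemma is standard~\cite{hillman,stein,cornes} and is also the starting point of~\cite{dpm}. It is proved in the Appendix, as are all our results.

\begin{lemma}\label{lm:neq}
The contest has exactly one Nash equilibrium. Its total bid and shares form the unique solution of
\begin{equation}\label{eq:shares}
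p_i=\Big[1-\frac{c_i}{v_i}\alpha\Big]^+\quad(i\in\N),\qquad\sum_{i\in\N}p_i=1.
\end{equation}
The total bid is positive and continuous in the valuations.
\end{lemma}

Call player $i$ \emph{active} if $p_i>0$, that is, if $v_i/c_i>\alpha$. In particular, a player with the largest ratio $v_i/c_i$ is active. Equation~\eqref{eq:shares} also gives $p_i<1$ and, whether or not $i$ is active,
\begin{equation}\label{eq:pay}
v_ip_i=\alpha c_i\frac{p_i}{1-p_i}.
\end{equation}
Thus the expected reward that induces a given share is convex in that share and proportional to the total bid.

\section{The Contest with a Coordinator}

We now recall the design problem of~\cite{dpm}. A nonempty set $\K\subsetneq\N$ of \emph{subordinates} bids for a coordinator who values the prize at $v_\K>0$. The other players are \emph{opponents}. All costs and the opponents' valuations are fixed, and a \emph{design} is a choice of positive valuations $\{v_i\}_{i\in\K}$. At the resulting equilibrium the coordinator's payoff is
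\begin{equation}\label{eq:uk}
U_\K=v_\K P,\qquad P=\sum_{i\in\K}p_i.
\end{equation}
A design is \emph{valid} if its expected rewards equal this payoff,
\begin{equation}\label{eq:valid}
\sum_{i\in\K}v_ip_i=v_\K P,
\end{equation}
and \emph{optimal} if it maximizes $U_\K$ among valid designs. As in the optimization problems~\cite[Eqs.~(9), (10)]{dpm}, this balance is imposed at equilibrium. Imposing it at all bid profiles would leave only the design $v_i=v_\K$.

A \emph{square-root design} has $v_i=\beta\sqrt{c_i}$ for all $i\in\K$, with $\beta>0$. If such a design, valid or not, has an active subordinate $i$ with $v_i\ge v_\K$, then
\begin{equation}\label{eq:price}
\beta^2=v_i\cdot\frac{v_i}{c_i}>v_\K\alpha.
\end{equation}
For a valid square-root design, even the weak form of this bound guarantees optimality.

\begin{lemma}\label{lm:test}
Let $v_i^*=\beta\sqrt{c_i}$ be a valid design, with equilibrium quantities $\alpha^*$, $p_i^*$ and $P^*$. Suppose that $\beta^2\ge v_\K\alpha^*$. Then this design is optimal. If also $P^*<1$, the optimal designs are exactly those that satisfy, for each $i\in\K$,
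\begin{equation}\label{eq:all}
v_i=\beta\sqrt{c_i}\ \text{ if }p_i^*>0,\qquad
v_i\le\alpha^*c_i\ \text{ if }p_i^*=0.
\end{equation}
\end{lemma}

When $P^*>0$, Equation~\eqref{eq:valid} makes $v_\K$ a weighted average of the active subordinates' valuations, so Equation~\eqref{eq:price} applies. Hence \emph{every valid square-root design with positive payoff is optimal}.

\subsection{Optimal Design for Three Players}

With two subordinates and one opponent, such a design can be written down explicitly.

\begin{theorem}\label{thm:three}
Let $n=3$ and $\K=\{2,3\}$, labeled so that $c_2\le c_3$. Put $\theta=v_\K c_1/v_1$, $r=\sqrt{c_2c_3}$ and $s=\sqrt{c_2}+\sqrt{c_3}$. The design $v_i^*=\beta\sqrt{c_i}$ is optimal, with payoff $U_\K^*$, for the following values.
\begin{itemize}
\item[(a)] If $\theta\ge2r$, then $\beta=v_\K s/(2r)$ and $U_\K^*=v_\K$. The optimal designs are exactly the positive solutions of
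\begin{equation}\label{eq:exclude}
\begin{gathered}
c_2v_3^2+c_3v_2^2=v_\K(c_2v_3+c_3v_2),\\
c_1/v_1\ge c_2/v_2+c_3/v_3.
\end{gathered}
\end{equation}
\item[(b)] If $r-c_2\le\theta\le2r$, then, with $g=2\theta+(\sqrt{c_2}-\sqrt{c_3})^2$,
\[
\beta=\frac{v_\K g}{\theta s},\qquad U_\K^*=\frac{v_\K g}{\theta+c_2+c_3}.
\]
\item[(c)] If $\theta\le r-c_2$, then
\[
\beta=\frac{v_\K}{\sqrt{c_2}},\qquad U_\K^*=\frac{v_\K\theta}{\theta+c_2}.
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) are the formulas of~\cite[Thm.~1]{dpm}. In part (c), the opponent is strong enough that the coordinator uses only its cheaper subordinate.

\begin{remark}\label{rmk:three}
In~\cite{dpm}, formula (b) is stated for all $\theta\le2r$, but it needs a lower restriction on $\theta$. Take $v_1=v_\K=c_1=c_2=1$ and $c_3=9$. The formula gives $(v_2,v_3)=(3/2,9/2)$ and payoff $6/11$. This design has $\alpha=3/5$ and $p=(2/5,3/5,0)$, so it pays $9/10$ while earning $3/5$, and is not valid. By part (c), the optimal payoff is $1/2$.
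\end{remark}

\subsection{Optimal Design for Any Number of Players}

In general no formula for $\beta$ is needed. The largest $\beta$ that balances the budget passes the test of Lemma~\ref{lm:test}, which gives the main theorem.

\begin{theorem}\label{thm:main}
For every nonempty $\K\subsetneq\N$ and all positive $v_\K$, $\{v_j\}_{j\notin\K}$ and $\{c_i\}_{i\in\N}$, there is a $\beta>0$ such that
\[
v_i^*=\beta\sqrt{c_i}\qquad\text{for all }i\in\K
\]
is an optimal design. If its payoff is less than $v_\K$, then all optimal designs induce the same equilibrium, and they are exactly the designs in Equation~\eqref{eq:all}. In that case each of them assigns $\beta\sqrt{c_i}$ to every active subordinate.
\end{theorem}

\begin{remark}\label{rmk:sharp}
The wording of~\cite[Thm.~2]{dpm} could suggest that \emph{every} optimal design is a square-root design. This is false, for two reasons that are already visible in~\cite{dpm}. First, an inactive subordinate's valuation is not determined: in the example of Remark~\ref{rmk:three}, the design $(1,v_3)$ is optimal for all $0<v_3\le9/2$. Second, there may be many ways to exclude the opponents. For $v_1=v_\K=1$ and $(c_1,c_2,c_3)=(5,1,4)$, the design $(1,1)$ satisfies Equation~\eqref{eq:exclude}, so it is optimal with both subordinates active. Theorem~\ref{thm:main} shows that these are the only two kinds of exception.
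\end{remark}

\begin{remark}
For square-root designs, Equations~\eqref{eq:shares} and~\eqref{eq:valid} reduce to two equations in $\alpha,\beta>0$, and~\cite[Rem.~3]{dpm} proposes to maximize the payoff over their solutions. By Lemma~\ref{lm:test}, any solution with an active subordinate is already optimal. If there is no such solution, Theorem~\ref{thm:main} shows that the optimal payoff is zero.
\end{remark}

\section{Conclusion}

The square-root rule equalizes the marginal expense of winning probability across the active subordinates. Since that expense is convex in the shares and increases with the total bid, one comparison proves global optimality and accounts for the subordinates who abstain. It would be interesting to know whether a similar comparison describes the equilibria between several coordinators.

\appendix

\subsection{Proof of Lemma~\ref{lm:neq}}

An equilibrium has at least two positive bids, since a small bid is profitable when nobody bids and a lone bidder gains by halving its bid. At a profile with at least two positive bids, each $U_i$ is concave in $x_i$, with derivative $(v_i(1-p_i)-\alpha c_i)/\alpha$. So $x_i$ is a best response exactly when $p_i=[1-\alpha c_i/v_i]^+$.

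These shares sum to $1$ exactly when the maximum of $\sum_{i\in S}(1-\alpha c_i/v_i)$ over nonempty $S\subseteq\N$ equals $1$, that is, when
\[
\alpha=\max_{\emptyset\ne S\subseteq\N}\frac{|S|-1}{\sum_{i\in S}c_i/v_i}.
\]
This number is positive and continuous in the valuations. The corresponding shares are all below $1$, so at least two are positive, and $x_i=\alpha p_i$ is indeed an equilibrium.\done

\subsection{Proof of Lemma~\ref{lm:test}}

If $P^*=1$ there is nothing to prove, so let $P^*<1$. Put $\lambda=\beta^2/\alpha^*\ge v_\K$, and for $i\in\K$ define
\[
h_i(z)=\lambda z-\alpha^*c_i\frac{z}{1-z},\qquad0\le z<1.
\]
The derivative $\lambda-\alpha^*c_i/(1-z)^2$ is strictly decreasing, so the unique maximizer of $h_i$ is $[1-\alpha^*\sqrt{c_i}/\beta]^+=p_i^*$.

Take any valid design with $P\ge P^*$. The opponents' total share $\sum_{j\notin\K}[1-\alpha c_j/v_j]^+$ decreases strictly in $\alpha$ until it vanishes, and it is positive at $\alpha^*$. Hence $\alpha\ge\alpha^*$. Equations~\eqref{eq:pay} and~\eqref{eq:valid}, applied to both designs, now give
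\begin{equation}\label{eq:key}
\begin{aligned}
\sum_{i\in\K}h_i(p_i)&\ge\sum_{i\in\K}(\lambda-v_i)p_i=(\lambda-v_\K)P\\
&\ge(\lambda-v_\K)P^*=\sum_{i\in\K}h_i(p_i^*).
\end{aligned}
\end{equation}
Since each $p_i^*$ is the unique maximizer of $h_i$, we get $p_i=p_i^*$ for all $i\in\K$. Thus $P=P^*$, and $v^*$ is optimal.

The opponents' total share is therefore unchanged, so $\alpha=\alpha^*$, and Equation~\eqref{eq:shares} gives Equation~\eqref{eq:all}. Conversely, a design satisfying Equation~\eqref{eq:all} has the same equilibrium and expected rewards as $v^*$, so it is valid and optimal.\done

\subsection{Proof of Theorem~\ref{thm:three}}

By the observation after Lemma~\ref{lm:test}, it suffices to check that each design is valid and has the stated positive payoff.

(a) Put $w_i=c_i/v_i$. By Equation~\eqref{eq:shares}, $P=1$ exactly when $w_1\ge w_2+w_3$, and then $\alpha=1/(w_2+w_3)$ and $(p_2,p_3)=\alpha(w_3,w_2)$. Validity reads $v_2w_3+v_3w_2=v_\K(w_2+w_3)$. Multiplying by $v_2v_3$ shows that Equation~\eqref{eq:exclude} describes the valid designs with payoff $v_\K$. The stated design is among them, because $2\beta^2r^2=v_\K\beta rs$ and $w_2+w_3=s/\beta=2r/v_\K\le w_1$.

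(b) Put $m=\theta+c_2+c_3$ and $\alpha=\beta s/m=v_\K g/(\theta m)$. For $i=1,2,3$, the numbers $1-\alpha c_i/v_i$ are
\[
\frac{2r-\theta}{m},\qquad\frac{\theta+c_3-r}{m},\qquad\frac{\theta+c_2-r}{m}.
\]
They are nonnegative and sum to $1$, so they are the equilibrium shares, and $P=g/m$. The expected rewards total $\beta s-\alpha(c_2+c_3)=\alpha\theta=v_\K P$.

(c) Put $m=\theta+c_2$ and $\alpha=v_\K/m$. The numbers $1-\alpha c_i/v_i$ are $c_2/m$, $\theta/m$ and $1-r/m\le0$, so the shares are $(c_2/m,\theta/m,0)$. The only active subordinate has $v_2^*=v_\K$, so the design is valid.\done

\subsection{Proof of Theorem~\ref{thm:main}}

For $b>0$, let $\alpha(b)$ and $p_i(b)$ describe the equilibrium of the design $v_i=b\sqrt{c_i}$. By Lemma~\ref{lm:neq}, its deficit
\[
D(b)=\sum_{i\in\K}(b\sqrt{c_i}-v_\K)\,p_i(b)
\]
is continuous. For small $b$, every subordinate has $v_i\le v_\K$, so $D(b)\le0$. For large $b$, every subordinate has $v_i>v_\K$, and one of them is active because it has the largest ratio $v_i/c_i$ in $\N$. Then $D(b)>0$.

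Let $\beta=\sup\{b>0:D(b)\le0\}$. By continuity $D(\beta)=0$, so the design $v_i^*=\beta\sqrt{c_i}$ is valid. For $b>\beta$ we have $D(b)>0$, so some active subordinate has $v_i>v_\K$, and Equation~\eqref{eq:price} gives $b^2>v_\K\alpha(b)$. Letting $b\downarrow\beta$ yields $\beta^2\ge v_\K\alpha(\beta)$. Lemma~\ref{lm:test} now proves the theorem.\done

\end{document}
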